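# Exact rates of M-estimators of structural parameters in pseudolinear exponential models

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask whether the M-estimator of a structural parameter, which minimizes $\sum\varrho(Y_i-\tau(u(z_i^\top\beta)))$, inherits the rate of convergence of its one-dimensional parent. The observations follow a one-parameter exponential family, $\varrho$ is a nondegenerate bowl-shaped loss, possibly nonconvex, $\tau$ is its population minimizer, and the parameter set is compact and convex. No smoothness of $\tau$ is assumed. If $\tau$ is strictly increasing, then the parent is $\sqrt n$-consistent, and so is the structural estimator under replications of a finite design of full rank. This fails for regressors with an intercept sampled from a continuous positive density on a convex body. There, for almost every identifiable parameter, the error has the exact order $r_n$ given by $\omega(r_n)=\sqrt n\,r_n^2$, where $\omega$ is an $L_2$-modulus of continuity of $\tau\circ u$. This order lies between $n^{-1/2}$ and $n^{-1/3}$. It is $n^{-1/2}$ if and only if $\tau\circ u$ belongs to a weighted Sobolev space, and then the estimator is asymptotically normal. All intermediate powers occur for $\alpha$-quantile estimators, and $n^{-1/3}$ occurs for Tukey's biweight in Poisson regression.

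*Keywords:* M-estimator, pseudolinear models, parent estimator, rate of convergence, cube root asymptotics

*MSC 2020:* 62F12, 62F35, 62J12

## 1. Introduction

Let $\mathscr F=\{F_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R$, be a family of distributions on the line. In the *pseudolinear model* of Liese and Vajda [8], the observations are independent given the regressors $z_i\in\mathbb R^p$, and

$$Y_i\sim F_{u(z_i^\top\beta_0)}.$$

The structural parameter $\beta_0\in B$ is estimated by a minimizer $\hat\beta_n$ of

$$m_n(\beta)=\frac1n\sum_{i=1}^n\varrho\big(Y_i-\varphi(z_i^\top\beta)\big),\qquad \varphi=\tau\circ u. \tag{1}$$

The function $\tau$, called the *locator*, adapts the loss $\varrho$ to the family. It is the mean for the squared error and a quantile for the quantile loss. For a sample from a single $F_{\theta_0}$, the minimizer of $\sum\varrho(Y_i-\tau(\theta))$ is the *parent M-estimator*.

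In [8], conditions for the consistency of the parent are carried over to $\hat\beta_n$. The locator is required to be continuous and strictly monotone, but not smooth. We ask whether the rate of convergence carries over as well.

For exponential families, under the conditions of Section 2, the answer depends on the design. If $\tau$ is strictly increasing, then the parent and the estimators based on replicated finite designs are $\sqrt n$-consistent, however rough $\tau$ may be (Theorem 1). For regressors sampled from a continuous positive density on a convex body, the decisive quantity is

$$\omega(h)=\Big(\mathsf E\big[\varphi(z^\top\beta_0+h)-\varphi(z^\top\beta_0-h)\big]^2\Big)^{1/2}. \tag{2}$$

For almost every identifiable $\beta_0$, the error $\|\hat\beta_n-\beta_0\|$ is bounded in probability both above and below by multiples of the solution of

$$\omega(r_n)=\sqrt n\,r_n^2 \tag{3}$$

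(Theorem 2). This leads to a necessary and sufficient condition for $\sqrt n$-consistency, which also implies asymptotic normality (Theorem 3). Thus spreading the design over a continuum can slow the estimator down, although the Fisher information of the model is finite and nonsingular.

The reason is as follows. If the index $s$ is replaced by $s+h$, the expected loss grows roughly by $h\,[\varphi(s+h)-\varphi(s)]$, and its random part has size $\varphi(s+h)-\varphi(s)$. At a single design point the increment of $\varphi$ cancels. Over a continuous design, it enters the expected loss through its $L_1$-norm, which is of order $h$, and the random part through its $L_2$-norm, which can be much larger.

Asymptotic normality of such estimators has been proved for smooth $\varphi$, see Jurečková and Procházka [4], Liese and Vajda [9], and Valdora and Yohai [12], and cf. Morgenthaler [11]. Step functions $\varphi$ appear in the estimators of Manski [10] and Lee [7], which belong to the cube root theory of Kim and Pollard [6]. Intermediate powers were found by Chernoyarov, Dachian and Kutoyants [2], who fit a signal with one power cusp to a smooth signal in white noise. Their model is misspecified, whereas ours is not. In a correctly specified likelihood, cusps have the opposite effect and accelerate the convergence, see [3].

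Each of these works prescribes the local form of the fitted function. Our two-sided result needs no such form, nor regular variation of $\omega$, and it allows dense jumps and singular components. The upper bound follows the method of [6]. The lower bound requires a further argument, because the localized criterion need not converge.

## 2. Regularity conditions

The first five conditions are assumed throughout.

**(M1)** $\Theta$ is an open interval and $\mathrm dF_\theta(y)=\mathrm e^{\theta T(y)-b(\theta)}\,\mathrm d\nu(y)$. The $\sigma$-finite measure $\nu$ is not concentrated at one point, $T$ is continuous and strictly increasing on $\mathbb R$, and every $F_\theta$ has moments of all orders.

Natural exponential families correspond to $T(y)=y$, and for them the moment condition is automatic. Other choices of $T$ cover transformed responses as in [12].

**(M2)** The function $u:\mathbb R\to\Theta$ is continuously differentiable with $u'>0$. The set $B\subset\mathbb R^p$ is compact and convex, and $\beta_0$ is an interior point.

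**(E1)** $\varrho(y)=\int_0^y\psi(v)\,\mathrm dv$, where $y\psi(y)\ge0$ and $\psi$ is a difference of two nondecreasing functions of at most polynomial growth. Moreover, $\varrho(\infty)=\varrho(-\infty)\le\infty$.

**(EM1)** For some $0<k\le\infty$, the function $|\psi|$ is bounded away from zero on compact subsets of $\{0<|y|<k\}$, and all bounded components of $\mathbb R\setminus\operatorname{supp}\nu$ are shorter than $k$.

The squared error, quantile, Huber and Cauchy losses satisfy (E1) and (EM1) for every $\nu$. The biweight does so if its cutoff exceeds the gaps of $\operatorname{supp}\nu$.

Let $K$ be the convex hull of $\operatorname{supp}\nu$. The function $v\mapsto\mathsf E_\theta\varrho(Y-v)$ is continuous, tends to $\varrho(\infty)$ as $|v|\to\infty$, and is smaller than $\varrho(\infty)$ on $\operatorname{supp}\nu$. Projecting $v$ onto $K$ does not increase it. Hence its minimum is attained in $K$, and the following choice is possible.

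**(E2)** For every $\theta$, the point $\tau(\theta)\in K$ minimizes $\mathsf E_\theta\varrho(Y-v)$ over $v\in\mathbb R$.

We consider two alternative kinds of design.

**(M3)** The regressors are nonrandom and take finitely many values $\zeta_1,\dots,\zeta_N$, which span $\mathbb R^p$. The frequency $n_j$ of each value satisfies $\liminf n_j/n>0$.

**(M4)** We have $p\ge2$, the pairs $(z_i,Y_i)$ are i.i.d., and $z_i=(1,x_i^\top)^\top$. The density $g$ of $x_i$ is continuous and positive on a compact convex set $\mathscr X\subset\mathbb R^{p-1}$ with nonempty interior, and vanishes elsewhere. The slope part of $\beta_0$ is nonzero.

The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

Let $v,v'$ and $\theta,\theta'$ range over compact sets. There is a function $L\ge1$ of polynomial growth which bounds both monotone components of $\psi(y-v)$, and which satisfies

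$$|\varrho(y-v)-\varrho(y-v')|\le L(y)|v-v'|. \tag{4}$$

All moments of $L(Y)$ and $T(Y)$ are bounded in $\theta$. Since $\frac{\mathrm d}{\mathrm d\theta}\mathsf E_\theta f=\operatorname{cov}_\theta(T,f)$, we have

$$|\mathsf E_\theta f-\mathsf E_{\theta'}f|\le C|\theta-\theta'|\quad\text{whenever }|f|\le L^2. \tag{5}$$

## 3. Parent M-estimators

We begin with a quantitative form of the sign change argument of Karlin and Rubin [5].

**Lemma 1.** *Let $\theta,\theta'$ and $v,v'$ range over compact subintervals of $\Theta$ and $K$, and put $D(y)=\varrho(y-v')-\varrho(y-v)$. Then $\mathsf E_\theta D^2\ge c|v'-v|^2$. If $(\theta'-\theta)(v'-v)>0$ and $\mathsf E_{\theta'}D\ge0$, then*

$$\mathsf E_\theta D\ge c\,|\theta'-\theta|\,|v'-v|.$$

*Proof.* (I) Let $v<v'$. The function $D$ is nonnegative to the left of $v$, nonpositive to the right of $v'$, and nonincreasing in between. Thus it has a zero $y_0\in[v,v']$ such that $D(y)(T(y)-T(y_0))\le0$ for all $y$. Put

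$$A(\theta)=\int D\,\mathrm e^{\theta(T-T(y_0))}\,\mathrm d\nu=\mathrm e^{b(\theta)-\theta T(y_0)}\,\mathsf E_\theta D.$$

We shall prove that

$$-A'(\theta)=\int|D|\,|T-T(y_0)|\,\mathrm e^{\theta(T-T(y_0))}\,\mathrm d\nu\ge c(v'-v). \tag{6}$$

The first assertion then follows from the Schwarz inequality. The second follows by integrating (6) between $\theta$ and $\theta'$. For $v'<v$, apply the same argument to $-D$.

(II) If (6) fails, there are convergent sequences $v_n<v_n'$, $y_{0n}$, $\theta_n$ along which the integral is $o(v_n'-v_n)$. Denote the limits by $v\le v'$, $y_0$, $\theta$.

Suppose that $v=v'$, so that $y_0=v$. By (EM1) there is $y_1\in\operatorname{supp}\nu$ with $0<|y_1-v|<k$. On a neighborhood of $y_1$ and for large $n$, we have $|D_n|\ge c(v_n'-v_n)$ and $|T-T(y_{0n})|\ge c$. This is a contradiction.

Suppose that $v<v'$. By Fatou's lemma and continuity, $D\cdot(T-T(y_0))$ vanishes on $\operatorname{supp}\nu$. By (EM1) there is a support point $y_1\in(v-k,v]$, and $D(y_1)>0$. Since $D(y_0)=0$, we have $y_1\ne y_0$, which is again a contradiction. □

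From now on we write

$$\ell_t(y)=\varrho(y-\varphi(t)),\qquad \mathsf E^s=\mathsf E_{u(s)},\qquad G(s,t)=\mathsf E^s(\ell_t-\ell_s)\ge0.$$

**Lemma 2.** *The locator is nondecreasing. For $s,t,t'$ in a compact interval,*

$$\mathsf E^s(\ell_t-\ell_{t'})\ge c\,|t'-s|\,|\varphi(t)-\varphi(t')|\quad\text{if $t'$ lies between $s$ and $t$}, \tag{7}$$

$$G(s,t)\le C\,|t-s|\,|\varphi(t)-\varphi(s)|, \tag{8}$$

$$\mathsf E^s(\ell_t-\ell_{t'})^2\asymp|\varphi(t)-\varphi(t')|^2. \tag{9}$$

*Proof.* Suppose that $\theta<\theta'$ and $v=\tau(\theta')<v'=\tau(\theta)$. Then $\mathsf E_{\theta'}D\ge0$ by (E2), so Lemma 1 gives $\mathsf E_\theta D>0$. This contradicts the minimality of $\tau(\theta)$. Hence $\tau$ is nondecreasing, and in particular locally bounded.

Inequality (7) follows from Lemma 1, because $\mathsf E^{t'}(\ell_t-\ell_{t'})\ge0$. Next,

$$G(s,t)\le G(s,t)+G(t,s)=(\mathsf E^s-\mathsf E^t)(\ell_t-\ell_s),$$

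so (4) and (5) give (8). Relation (9) follows from (4) and Lemma 1. □

If $\tau$ is constant on an interval, the parent criterion cannot distinguish the points of that interval. The next theorem shows that this is the only obstacle to $\sqrt n$-consistency. It contains the parent estimator on a compact interval as the case $p=N=1$, $\zeta_1=1$, with $u$ equal to the identity on that interval.

**Theorem 1.** *Let* (M3) *hold and let $\tau$ be strictly increasing. For every $\varepsilon>0$ there is $R>0$ such that*

$$\liminf_n\mathsf P\Big(\inf_{\beta\in B,\ \|\beta-\beta_0\|>R/\sqrt n}m_n(\beta)>\inf_{\beta\in B}m_n(\beta)\Big)\ge1-\varepsilon.$$

*Thus minimizers of* (1), *and limits of minimizing sequences, are $\sqrt n$-consistent.*

*Proof.* (I) Put $s_j=\zeta_j^\top\beta_0$, and let $\Lambda_j(t)$ be the average of $\ell_t(Y_i)$ over the observations at $\zeta_j$. Let $\Xi_n$ be the largest deviation of the corresponding averages of $\psi(Y_i-v)$ from their expectations, over all $j$ and all $v$ in the compact range concerned. By Proposition 1 of the Appendix, $\Xi_n=O_P(n^{-1/2})$.

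Since $\ell_t(y)-\ell_{t'}(y)=-\int_{\varphi(t')}^{\varphi(t)}\psi(y-v)\,\mathrm dv$, (7) gives

$$\Lambda_j(t)-\Lambda_j(t')\ge\big(c|t'-s_j|-\Xi_n\big)\,|\varphi(t)-\varphi(t')|$$

for $t'$ between $s_j$ and $t$. Put $\delta_n=\Xi_n/c+n^{-1/2}$. If also $|t'-s_j|\ge\delta_n$ and $|t-t'|\ge\delta_n$, then strict monotonicity of $\varphi$ bounds the right-hand side below by a positive random number independent of $t,t'$.

(II) For $S\subset\{1,\dots,N\}$, let $d_S$ be the orthogonal projection of $d\in\mathbb R^p$ onto the span of $\{\zeta_j:j\in S\}$. There is $C_0$ such that $\|d_S\|$ and all $|\zeta_i^\top d_S|$ are at most $C_0\max_{j\in S}|\zeta_j^\top d|$. Fix $M>\max(4,2C_0)$. With probability tending to one, the ball of radius $C_0M^N\delta_n$ around $\beta_0$ lies in $B$.

On this event, let $\beta=\beta_0+d\in B$ with $\|d\|>C_0M^N\delta_n$. One of the intervals $(M^l\delta_n,M^{l+1}\delta_n]$, $0\le l\le N$, contains none of the numbers $|\zeta_j^\top d|$. For this $l$, put $S=\{j:|\zeta_j^\top d|\le M^l\delta_n\}$. The set $S$ is proper, for otherwise $d=d_S$ would be too short.

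By convexity, $\tilde\beta=\beta_0+(d+d_S)/2$ belongs to $B$. For $j\in S$ we have $\zeta_j^\top\tilde\beta=\zeta_j^\top\beta$. For $j\notin S$, the number $\zeta_j^\top(\tilde\beta-\beta_0)$ lies between $\frac14\zeta_j^\top d$ and $\frac34\zeta_j^\top d$, and $\frac14|\zeta_j^\top d|>\delta_n$. By (I), $m_n(\beta)-m_n(\tilde\beta)$ exceeds a positive number independent of $\beta$. Since $\delta_n=O_P(n^{-1/2})$, the theorem follows. □

## 4. Main results

In this section we assume (M4). Since $\varphi$ may jump, we let $\hat\beta_n\in B$ be any estimator with

$$m_n(\hat\beta_n)\le\inf_Bm_n+o_P(1/n).$$

After an affine change of the regressors, we may write $x=(s,w)$ with $s=z^\top\beta_0$. For $p=2$ the coordinate $w$ is absent. Let $J$ be the range of $s$, with interior $J^\circ$, and let $q(s)=\int g(s,w)\,\mathrm dw$ be the density of $s$. It is bounded, and locally bounded away from zero in $J^\circ$. Put $\gamma=\max\|z\|$ and

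$$\Phi_h(s)=\varphi(s+h)-\varphi(s-h),\qquad\text{so that}\qquad\omega^2(h)=\int\Phi_h^2\,q\,\mathrm ds.$$

We call $s$ a *point of increase* if $\Phi_h(s)>0$ for all $h>0$. Throughout the section we assume that

**(a)** $\varphi$ has at least two points of increase in $J^\circ$;

**(b)** $\Phi_h(e)=o(h^{1/2})$ as $h\downarrow0$ at both endpoints $e$ of $J$.

Condition (a) is necessary for identifiability by the criterion (1). Indeed, if $J^\circ$ contains no point of increase other than possibly $s_1\in J^\circ$, then replacing $s$ by $s_1+\lambda(s-s_1)$, $0<\lambda<1$, leaves (1) unchanged a.s. By Lemma 3 below, (a) is also sufficient.

Condition (b) holds for Lebesgue almost every $\beta_0$, because a monotone function is differentiable almost everywhere and a change of the intercept translates $J$. By the Schwarz inequality, it holds for every $\beta_0$ if $\varphi$ is locally absolutely continuous with a locally square integrable derivative.

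From (a) and the identity

$$\int_{s_1}^{s_2}\Phi_h\,\mathrm ds=\int_{s_2-h}^{s_2+h}\varphi\,\mathrm ds-\int_{s_1-h}^{s_1+h}\varphi\,\mathrm ds \tag{10}$$

we obtain, for bounded $h>0$,

$$\int\Phi_h\,q\,\mathrm ds\asymp h,\qquad ch^2\le\omega^2(h)\le Ch\sup_J\Phi_h\le Ch. \tag{11}$$

The function $\omega$ is continuous and nondecreasing. Hence (3) has a solution $r_n\in(0,1)$ for large $n$, and

$$cn^{-1/2}\le r_n\le Cn^{-1/3}. \tag{12}$$

First we show that the expected criterion $m^*=\mathsf Em_n$ has quadratic growth, whatever the smoothness of $\varphi$.

**Lemma 3.** *For $\beta\in B$ we have $m^*(\beta)-m^*(\beta_0)\asymp\|\beta-\beta_0\|^2$.*

*Proof.* The difference equals $\int G(s,z^\top\beta)\,g\,\mathrm dx$, so the upper bound follows from (8) and (11). By (7), the difference is nondecreasing along rays from $\beta_0$. It therefore suffices to prove the lower bound at points $\beta_0+h_na_n$, where $h_n\downarrow0$ and $a_n$ are unit vectors converging to some $a$.

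The affine function $z^\top a$ of $x$ cannot vanish on two distinct parallel hyperplanes. By (a), it takes a value $\lambda\neq0$ at an interior point $(s_1,w_1)$ of $\mathscr X$, where $s_1$ is a point of increase. Let $\lambda>0$, the other case being symmetric. On a small box around this point, $z^\top a_n\ge3\lambda/4$ for large $n$. There, (7) with $t'=s+\lambda h_n/2$ gives

$$G(s,s+h_nz^\top a_n)\ge ch_n\big[\varphi(s+3\lambda h_n/4)-\varphi(s+\lambda h_n/2)\big].$$

By (10), the integral over the box is at least $ch_n^2$. □

The next lemma shows that shifts of the design of order $h$ are negligible. Put

$$g_h(x)=\sup_{\|x'-x\|\le h}|g(x')-g(x)|.$$

**Lemma 4.** *For every fixed $R>0$,*

$$\int\Phi_{Rh}(s)^2\,g_{Rh}(x)\,\mathrm dx=o(\omega^2(h))\quad\text{as }h\downarrow0, \tag{13}$$

*and*

$$c\,(h'/h)^{1/4}\le\frac{\omega(h')}{\omega(h)}\le C\,(h'/h)^{3/2}\quad\text{for }0<h\le h'\le R. \tag{14}$$

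*Proof.* (I) Let $M$ be large, and let $s\in J$ be at distance at least $Mh$ from the endpoints. Take convex combinations of a fixed ball in $\mathscr X$ with a point lying over an endpoint. This shows that $\mathscr X$ contains a ball of radius $cMh$ whose center $x_s$ has first coordinate $s$. Put $\varepsilon=1/(cM)$ and

$$\mathscr X_\pm=x_s+(1\pm\varepsilon)(\mathscr X-x_s).$$

The $h$-neighborhood of $\mathscr X_-$ lies in $\mathscr X$, and that of $\mathscr X$ lies in $\mathscr X_+$. Hence $g_h$ is uniformly $o(1)$ on $\mathscr X_-$, and it vanishes outside $\mathscr X_+$. The sections of $\mathscr X_\pm$ at $s$ have $(1\pm\varepsilon)^{p-2}$ times the volume of the section of $\mathscr X$, and that volume is at most $Cq(s)$. Consequently, uniformly in these $s$,

$$\int g_h(s,w)\,\mathrm dw\le\big(C/M+o(1)\big)\,q(s). \tag{15}$$

The remaining $s$ for which $g_h$ does not vanish are within $Mh$ of an endpoint $e$. By (b), they contribute at most

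$$Ch\max_e\Phi_{(M+1)h}(e)^2=o(h^2)$$

to $\int\Phi_h^2g_h\,\mathrm dx$. Using (11) and letting $M\to\infty$, we obtain (13) for $R=1$.

(II) It follows that $\int\Phi_h(s\pm h)^2g\,\mathrm dx=(1+o(1))\,\omega^2(h)$. Now $\Phi_{2h}(s)$ is the sum of the nonnegative terms $\Phi_h(s+h)$ and $\Phi_h(s-h)$. Therefore

$$\sqrt2-o(1)\le\omega(2h)/\omega(h)\le2+o(1).$$

Iteration and monotonicity give (14). In particular, $\omega(Rh)\asymp\omega(h)$, which yields (13) for every $R$. □

By (14), all solutions of (3) in $(0,1)$ have the same order. We now consider the pseudometric

$$d_h(a,a')=\Big(\mathsf E\big[\ell_{z^\top(\beta_0+ha)}(Y)-\ell_{z^\top(\beta_0+ha')}(Y)\big]^2\Big)^{1/2},\qquad a,a'\in\mathbb R^p.$$

For the intercept direction $e_1=(1,0,\dots,0)^\top$, (9) implies

$$d_h(0,a)\le C\omega(\gamma h\|a\|),\qquad d_h(-e_1,e_1)\ge c\,\omega(h). \tag{16}$$

**Lemma 5.** *Uniformly for bounded $a,a'$,*

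$$d_h(a,a')=d_h(0,a'-a)+o(\omega(h))\quad\text{as }h\downarrow0.$$

*Proof.* Substitute $x'=(s',w)$, where $s'=s+hz^\top a$, and let $z'$ be the corresponding regressor. The Jacobian is $1+O(h)$, and $\|x'-x\|\le Ch$. Moreover,

$$t:=s+hz^\top a'=t'+O(h^2),\qquad\text{where }t'=s'+hz'^\top(a'-a).$$

In the formula $d_h^2(a,a')=\int\mathsf E^s(\ell_{s'}-\ell_t)^2g(x)\,\mathrm dx$, replace $\mathsf E^s$ by $\mathsf E^{s'}$ and $g(x)\,\mathrm dx$ by $g(x')\,\mathrm dx'$. By (4), (5), (13) and (14), the error is at most

$$C\int\Phi_{Ch}(s')^2\big[hg(x')+g_{Ch}(x')\big]\,\mathrm dx'=o(\omega^2(h)).$$

Replacing $t$ by $t'$ in the resulting integral gives $d_h^2(0,a'-a)$. By Minkowski's inequality, this changes its square root by at most $C\big(\int\Phi_{Ch^2}(t')^2g(x')\,\mathrm dx'\big)^{1/2}$. Taking $(t',w)$ as the new variable, we bound the last integral by

$$C\int\Phi_{Ch^2}(s)^2\,(g+g_{Ch})\,\mathrm dx\le C\omega^2(Ch^2)+o(\omega^2(h)).$$

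By (14), this is $o(\omega^2(h))$. □

Define the localized criterion and its centered version by

$$U_n(a)=r_n^{-2}\big[m_n(\beta_0+r_na)-m_n(\beta_0)\big],\qquad W_n=U_n-\mathsf EU_n.$$

**Lemma 6.** *We have $\hat\beta_n-\beta_0=O_P(r_n)$. On every ball, the processes $W_n$ are asymptotically equicontinuous. Every subsequence has a further subsequence along which they converge weakly to a continuous centered Gaussian process $W$ with $W(0)=0$ and*

$$\mathsf E\big(W(a)-W(a')\big)^2=\sigma^2(a'-a),$$

*where $\sigma$ is continuous and $\sigma(2e_1)>0$.*

*Proof.* (I) The functions $\ell_{z^\top\beta}(y)-\ell_s(y)$, $\|\beta-\beta_0\|\le h$, have the envelope $L(y)\Phi_{\gamma h}(s)$. By (4), their mutual differences are dominated by those of the functions $L(y)[\varphi(z^\top\beta)-\varphi(s)]$, which have the same envelope. By Proposition 1, they form a Euclidean class with a constant independent of $h$, and

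$$\mathsf E\sup_{\|\beta-\beta_0\|\le h}\big|(m_n-m^*)(\beta)-(m_n-m^*)(\beta_0)\big|\le Cn^{-1/2}\omega(\gamma h).$$

By (12), $m_n(\hat\beta_n)\le m_n(\beta_0)+o_P(r_n^2)$. Hence, outside one event of probability tending to zero, Lemma 3 shows that the relation

$$2^jr_n<\|\hat\beta_n-\beta_0\|\le2^{j+1}r_n,\qquad j\ge0,$$

forces the supremum for $h=2^{j+1}r_n$ to exceed $c4^jr_n^2$. By Markov's inequality, (14) and (3), this has probability at most $C2^{-j/2}$. Summation over large $j$ proves the first assertion.

(II) By (3), $W_n(a)$ is the empirical process evaluated at

$$f_{n,a}=\big(\ell_{z^\top(\beta_0+r_na)}-\ell_s\big)/\omega(r_n).$$

For $\|a\|\le R$, the envelope $\bar f_n=L\,\Phi_{\gamma Rr_n}/\omega(r_n)$ has a bounded second moment. It satisfies $\bar f_n/\sqrt n\le\varepsilon_nL$, where

$$\varepsilon_n=\sup_J\Phi_{\gamma Rr_n}\big/(nr_n^2).$$

If $\varphi$ jumps in $J^\circ$, then $\omega^2(h)\asymp h$ and $nr_n^2\to\infty$. Otherwise, by (b), $\varphi$ is continuous at every point of $J$, so the numerator tends to zero, while $nr_n^2\ge c$. In both cases $\varepsilon_n\to0$. Since the fourth moments of $L$ are bounded, the Lindeberg condition follows.

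By Lemma 5, (16) and (14), for $\|a-a'\|\le1/\gamma$ we have

$$d_{r_n}(a,a')/\omega(r_n)\le C\|a-a'\|^{1/4}+o(1).$$

Thus the functions $d_{r_n}(0,a)/\omega(r_n)$ converge locally uniformly, along a subsequence, to a continuous function $\sigma$. Lemma 5 and (16) give $\sigma(2e_1)>0$. Lemma 3 gives $\mathsf Ef_{n,a}\to0$, so by Lemma 5 the covariances converge along this subsequence to those stated. Proposition 1 (iii) completes the proof. □

**Theorem 2.** *Let* (M1), (M2), (M4), (E1), (E2), (EM1) *and* (a), (b) *hold, and let $r_n$ solve* (3). *Then $\hat\beta_n$ has the exact rate $r_n$, that is,*

$$\lim_{\varepsilon\downarrow0}\ \liminf_n\ \mathsf P\big(\varepsilon r_n\le\|\hat\beta_n-\beta_0\|\le r_n/\varepsilon\big)=1.$$

*Proof.* The upper bound is contained in Lemma 6. Put $\hat a_n=(\hat\beta_n-\beta_0)/r_n$. If the lower bound fails, there are $\eta>0$ and $\varepsilon_n\to0$ such that $\mathsf P(\|\hat a_n\|\le\varepsilon_n)\ge\eta$ along a subsequence. We may assume that $W_n$ converges weakly to $W$ along it.

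By Lemma 3, $0\le\mathsf EU_n(a)\le C\|a\|^2$. On the event $\|\hat a_n\|\le\varepsilon_n$, we therefore have

$$\inf_{|t|\le1}\big[W_n(te_1)+Ct^2\big]\ge U_n(\hat a_n)-o_P(1)\ge-\sup_{\|a\|\le\varepsilon_n}|W_n(a)|-o_P(1).$$

The right-hand side is $o_P(1)$ by equicontinuity. The portmanteau theorem gives

$$\mathsf P\big(W(te_1)\ge-Ct^2\text{ for all }|t|\le1\big)\ge\eta,$$

which contradicts Proposition 2 of the Appendix. □

**Corollary 1.** *Under the assumptions of Theorem 2, the exact rate is $n^{-1/3}$ if $\varphi$ has a jump in $J^\circ$. Otherwise $\hat\beta_n-\beta_0=o_P(n^{-1/3})$.*

*Proof.* By (11) and (b), $\omega^2(h)\asymp h$ in the first case and $\omega^2(h)=o(h)$ in the second. □

The other end of the scale is characterized by the condition

**(S)** $\varphi$ is locally absolutely continuous in $J^\circ$ and $\int\varphi'(s)^2q(s)\,\mathrm ds<\infty$.

**Theorem 3.** *Let the assumptions of Theorem 2 hold. If* (S) *fails, then $\sqrt n\,\|\hat\beta_n-\beta_0\|\to\infty$ in probability. If* (S) *holds, then $\sqrt n(\hat\beta_n-\beta_0)$ converges in distribution to $N(0,H^{-1}\Sigma H^{-1})$, where*

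$$H=\mathsf E\Big[u'(s)\varphi'(s)\operatorname{cov}_{u(s)}\big(T(Y),\psi(Y-\varphi(s))\big)\,zz^\top\Big],$$

$$\Sigma=\mathsf E\big[\varphi'(s)^2\,\psi^2(Y-\varphi(s))\,zz^\top\big].$$

*Proof.* (I) The functions $\Phi_h/2h$ converge to the derivative of $\varphi$ in the sense of distributions. If $\liminf_{h\downarrow0}\omega(h)/h<\infty$, weak compactness in $L_2(q)$ yields (S). Thus, if (S) fails, then $\sqrt n\,r_n=\omega(r_n)/r_n\to\infty$, and Theorem 2 applies.

(II) Assume (S). For $s\in J$ at distance at least $Mh$ from the endpoints,

$$\Phi_h(s)^2\le2h\int_{s-h}^{s+h}\varphi'(t)^2\,\mathrm dt.$$

By (15), $q(s)\le(1+C/M+o(1))\,q(t)$ in this range of $t$. The remaining $s$ contribute $o(h^2)$ to $\omega^2(h)$, by (b). Hence

$$\limsup_{h\downarrow0}\frac{\omega^2(h)}{4h^2}\le\int\varphi'^2q\,\mathrm ds.$$

Since $\Phi_h/2h\to\varphi'$ almost everywhere, this convergence also holds in $L_2(q)$. In particular, $r_n\asymp\omega(r_n)\asymp n^{-1/2}$.

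For each $y$, the function $s\mapsto\ell_s(y)$ has the derivative $\dot\ell_s(y)=-\varphi'(s)\psi(y-\varphi(s))$ almost everywhere in $J^\circ$. By Fubini's theorem, for almost every $s$ this holds for $\nu$-almost every $y$. The quotients $(\ell_{s+hz^\top a}-\ell_s)/h$ are dominated by the $L_2$-convergent functions $L\Phi_{Ch}/h$. They therefore converge in $L_2$ to $(z^\top a)\dot\ell_s$, which has mean zero by Lemma 3.

Together with the equicontinuity in Lemma 6, this shows that the centered version of $n[m_n(\beta_0+a/\sqrt n)-m_n(\beta_0)]$ converges weakly on balls to $a^\top\xi$, where $\xi\sim N(0,\Sigma)$.

(III) The function $V(r)=\mathsf E^r\ell_r=\min_t\mathsf E^r\ell_t$ is locally Lipschitz. Wherever it is differentiable, its derivative is $u'(r)\operatorname{cov}_{u(r)}(T,\ell_r)$, because $s\mapsto\mathsf E^s\ell_r-V(s)$ has a minimum at $r$. Consequently,

$$G(s,t)=(\mathsf E^s-\mathsf E^t)\ell_t+V(t)-V(s)=\int_s^tu'(r)\operatorname{cov}_{u(r)}(T,\ell_r-\ell_t)\,\mathrm dr.$$

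For almost every $s$, dominated convergence now gives

$$G(s,t)=-\tfrac12(t-s)^2u'(s)\operatorname{cov}_{u(s)}(T,\dot\ell_s)+o((t-s)^2)\quad\text{as }t\to s.$$

By (8), $G(s,s+hz^\top a)/h^2$ is dominated by the $L_1(q)$-convergent functions $C\Phi_{Ch}/h$. Hence, locally uniformly in $a$,

$$h^{-2}\big[m^*(\beta_0+ha)-m^*(\beta_0)\big]\to\tfrac12a^\top Ha.$$

The matrix $H$ is positive definite by Lemma 3. The sequence $\sqrt n(\hat\beta_n-\beta_0)$ is tight by Lemma 6. By the argmax theorem ([13], Theorem 3.2.2), it converges in distribution to the unique minimizer $-H^{-1}\xi$ of $a^\top\xi+\frac12a^\top Ha$. □

Theorem 3 replaces the smoothness of $\varphi$ assumed in [4], [9], [12] by a condition which is also necessary. The comparison applies to the present class of models: those papers admit families or designs which we do not consider.

## 5. Applications

In both examples $T(y)=y$ and the design satisfies (M4).

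**Example 1** ($\alpha$-quantile estimators). Let $\varrho(y)=y(\alpha-1_{\{y<0\}})$, $0<\alpha<1$, and let $\nu$ be nonatomic and supported by an interval. Then $\tau(\theta)=F_\theta^{-1}(\alpha)$. For $\theta<\theta'$ in a compact set,

$$F_{\theta'}(\tau(\theta'))-F_{\theta'}(\tau(\theta))=\int_\theta^{\theta'}\operatorname{cov}_r\big(Y,1_{\{Y>\tau(\theta)\}}\big)\,\mathrm dr\asymp\theta'-\theta.$$

Let $Q$ be the inverse of a primitive of $\nu$. The last relation shows that $\varphi$ is the composition of $Q$ with a locally bi-Lipschitz increasing function. In particular, $\tau$ is continuous and strictly increasing. Thus the consistency assumptions made on $\tau$ in [8] hold, (a) holds, and the parent is $\sqrt n$-consistent by Theorem 1. The rate of $\hat\beta_n$, however, depends on $Q$.

(i) Let $\nu$ have a density $f$. The function $Q$ is locally absolutely continuous exactly when $f>0$ almost everywhere in $K$, and then $\int Q'^2=\int\mathrm dy/f(y)$ over corresponding intervals. If $1/f$ is locally integrable in the interior of $K$, the estimator is therefore $\sqrt n$-consistent and asymptotically normal. If $1/f$ is not integrable near some point of $\varphi(J^\circ)$ and (b) holds, it is not $\sqrt n$-consistent.

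(ii) Let $f(y)=|y|^\kappa\mathrm e^{-y^2/2}$, $\kappa>0$, and let $\varphi$ vanish at a point of $J^\circ$. Then (b) holds, and $Q'(v)\asymp|v|^{-\kappa/(1+\kappa)}$ near $Q^{-1}(0)=0$. Hence

$$\omega^2(h)\asymp h^{1+2/(1+\kappa)}+h^2\int_h^1v^{-2\kappa/(1+\kappa)}\,\mathrm dv,$$

and the exact rate is

$$r_n\asymp\begin{cases}n^{-1/2},&\kappa<1,\\ (\ln n/n)^{1/2},&\kappa=1,\\ n^{-(1+\kappa)/(1+3\kappa)},&\kappa>1.\end{cases}$$

Every power strictly between $n^{-1/2}$ and $n^{-1/3}$ occurs. For $\kappa=2$ the densities of the family are analytic, and the rate is $n^{-3/7}$.

(iii) Let $\nu$ be the law of $\sum_{j\ge1}2^{-j}\epsilon_j$, where the $\epsilon_j$ are independent and equal $0$ or $1$ with unequal positive probabilities $\pi_0,\pi_1$. The measure $\mathrm dQ$ is obtained by repeatedly splitting intervals in the ratio $\pi_0:\pi_1$ and halving their mass. Let $\Delta\in(0,1)$ solve

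$$\pi_0^{-\Delta}+\pi_1^{-\Delta}=4.$$

The sum $\sum_I\mathrm dQ(I)^2|I|^{-\Delta}$ is unchanged by splitting. Start from any fixed interval of the construction, and split until the lengths first fall below $h$. All lengths are then of order $h$, so $\sum_I\mathrm dQ(I)^2\asymp h^\Delta$. It follows that $\omega^2(h)\asymp h^{1+\Delta}$. For almost every $\beta_0$, the exact rate is $n^{-1/(3-\Delta)}$.

**Example 2** (biweight in Poisson regression). Let $F_\theta$ be Poisson with mean $\lambda=\mathrm e^\theta$, let $u(s)=s$, and let

$$\varrho(y)=1-(1-y^2/k^2)_+^3,\qquad k>1.$$

The point $v=\tau(\theta)$ solves $\int\psi(y-v)\,\mathrm e^{\theta(y-v)}\,\mathrm d\nu(y)=0$, and this integral is strictly increasing in $\theta$. Hence $\tau$ is strictly increasing, and Theorem 1 applies to the parent.

Consider the continuous periodic function

$$\Pi(v)=\sum_{j\in\mathbb Z}\big(1-\varrho(j-v)\big).$$

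It is not constant. Indeed, the third derivative of $1-\varrho$ jumps by $+48/k^3$ at both $k$ and $-k$, and these jumps cannot cancel in the sum.

Let $\pi_\lambda$ be the largest Poisson probability. For every $v$,

$$\mathsf E_\theta\big(1-\varrho(Y-v)\big)\le\pi_\lambda\,\Pi(v).$$

At a maximizer $v$ of $\Pi$ with $|v-\lambda|\le1$, the left-hand side is $(1+o(1))\,\pi_\lambda\max\Pi$ as $\lambda\to\infty$. For bounded $v$ it is $o(\pi_\lambda)$. Therefore $\tau(\theta)\to\infty$ and $\Pi(\tau(\theta))\to\max\Pi$. Thus $\tau$ eventually avoids a nonempty periodic open set, and it has infinitely many jumps, for every $k>1$.

By Corollary 1, for almost every $\beta_0$ such that $J^\circ$ contains one of these jumps, the exact rate is $n^{-1/3}$. This happens although the loss is twice continuously differentiable and the family is analytic in its parameter.

## Appendix: Empirical and Gaussian processes

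Let $\mathbb G_n$ be the empirical process of an i.i.d. sample. Call a class of functions with envelope $\bar f$ *Euclidean with constant $A$* if, for every finitely supported probability $P'$ and every $0<\varepsilon<1$, it can be covered by $A\varepsilon^{-A}$ balls in $L_2(P')$ of radius $\varepsilon\|\bar f\|_{L_2(P')}$. Our classes are jointly Borel in the observation and a finite-dimensional parameter, so their suprema are universally measurable.

The following facts are taken from [13], Lemmas 2.6.15 and 2.6.18 and Theorems 2.6.7, 2.14.1 and 2.11.22.

**Proposition 1.** (i) *Let $\chi$ be monotone, let $f_0,f_1$ be fixed functions, and let $f$ range over a subset of a finite-dimensional vector space of functions. The class $\{f_0+f_1\cdot\chi(f)\}$ is Euclidean for every envelope, with a constant depending only on the dimension.*

(ii) *For a Euclidean class, $\mathsf E\sup|\mathbb G_nf|\le C(A)(\mathsf E\bar f^2)^{1/2}$.*

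(iii) *Let the classes $\{f_{n,a}:\|a\|\le R\}$ be Euclidean with a common constant. Suppose that $\mathsf E\bar f_n^2=O(1)$, that $\mathsf E\bar f_n^21_{\{\bar f_n>\eta\sqrt n\}}\to0$ for every $\eta>0$, and that*

$$\sup_{\|a-a'\|\le\delta_n}\mathsf E(f_{n,a}-f_{n,a'})^2\to0\quad\text{whenever }\delta_n\downarrow0.$$

*Then $\mathbb G_nf_{n,a}$ is asymptotically equicontinuous in $a$. If its covariances converge, it converges weakly to a continuous centered Gaussian process.*

The next proposition excludes an atom of the limiting minimizer at the origin. A stronger continuity result is proved in [1] under a Cameron–Martin condition on the drift. Here no such condition is available, since the drift is known only up to constants.

**Proposition 2.** *Let $X(t)$, $|t|\le1$, be a continuous centered Gaussian process with $X(0)=0$ and $\mathsf E(X(t)-X(t'))^2=\sigma^2(t-t')$, where $\sigma$ is continuous and $\sigma(2)>0$. Then for every $C>0$ the event*

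$$A=\{X(t)\ge-Ct^2\text{ for all }|t|\le1\}$$

*has probability zero.*

*Proof.* Let $\delta\to0$ through the values $2/j$, $j=2,3,\dots$ By the triangle inequality, $\sigma(\delta)\ge\sigma(2)\delta/2$. The variables

$$Z_\delta=\big(X(\delta)+X(-\delta)\big)/\sigma(\delta)$$

are bounded in $L_2$, and

$$\sigma(\delta)\,\mathsf EZ_\delta X(t)=\sigma^2(\delta)+\sigma^2(t)-\tfrac12\sigma^2(t-\delta)-\tfrac12\sigma^2(t+\delta).$$

Integrate this against a smooth function $\chi$ with compact support in $(-1,1)$, and transfer the second difference to $\chi$. We obtain

$$\mathsf E\Big[Z_\delta\int X\chi\,\mathrm dt\Big]=O\big(\sigma(\delta)+\delta^2/\sigma(\delta)\big)\to0.$$

Such integrals are dense in the closed linear span of $X$. Hence $Z_\delta\to0$ weakly in $L_2$, and $\mathsf EZ_\delta1_A\to0$.

On $A$ we have $|X(\delta)|\le X(\delta)+X(-\delta)+3C\delta^2$. Consequently,

$$\mathsf E\big[\,|X(\delta)/\sigma(\delta)|\,1_A\big]\to0.$$

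Since $X(\delta)/\sigma(\delta)$ is standard normal for every $\delta$, this is possible only if $\mathsf P(A)=0$. □
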